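# Minimum-Weight Bibranching: A Linear-Time Approximation Scheme on the Word RAM and a Faster Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keijsper and Pendavingh find a minimum-weight bibranching in a digraph with $n$ vertices, $m$ arcs and vertex partition $(S,T)$ in time $O(n'(m+n\log n))$, where $n'=\min\{|S|,|T|\}$. We improve this bound in two ways. For nonnegative integer weights that each fit in a word of a word RAM, we find a bibranching within a factor $1+\varepsilon$ of the optimum in time $O(m/\varepsilon)$. For nonnegative real weights, we find an exact optimum in time $O(m+n\log n+n'^3\log n')$, by an algorithm that also never exceeds the earlier bound. Both algorithms are deterministic.

## 1. INTRODUCTION

Let the vertex set of a digraph $D=(V,A)$ be partitioned into nonempty sets $S$ and $T$. Following Schrijver [21], we call $B\subseteq A$ a *bibranching* if, in $(V,B)$, every vertex of $S$ reaches $T$ and every vertex of $T$ is reached from $S$. If $S$ is a single vertex, the minimal bibranchings are the spanning branchings rooted there. If all arcs go from $S$ to $T$, the bibranchings are the edge covers of a bipartite graph. We study the following problem.

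> *Given:* $D$, $S$, $T$ and nonnegative arc weights $w$, such that a bibranching exists.
>
> *Find:* a bibranching $B$ minimizing $w(B)$.

We write OPT for the minimum, and put $n=|V|$, $m=|A|$ and $n'=\min\{|S|,|T|\}$.

For branchings, the algorithm of Chu and Liu [5] and Edmonds [7] runs in $O(m+n\log n)$ time [11], and in $O(m\log\log n)$ time for integer weights on a word RAM [17]. For bibranchings, Schrijver [21] proved polynomial solvability, and Keijsper and Pendavingh [15] gave an $O(n'(m+n\log n))$ algorithm. Babenko [1] obtained $O(m\sqrt n\log n\log(nW))$ for integer weights at most $W$. Takazawa [22] reduced the problem to valuated matroid intersection; see also [18].

Linear-time approximation schemes are known for matching problems. Duan and Pettie [6] approximate maximum-weight matchings in time $O(m\varepsilon^{-1}\log\varepsilon^{-1})$, and Huang and Pettie [14] treat edge covers. Zheng and Henzinger [24] reach $O(m/\varepsilon)$ for bipartite matchings. Our first result is the same bound for bibranchings.

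**THEOREM 1.** *Let the weights be nonnegative integers and let $0<\varepsilon\le1$. Consider a word RAM, with multiplication and division, whose words hold any single weight and have at least $\log_2(m/\varepsilon)$ bits. A bibranching of weight at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $O(m/\varepsilon)$ time, together with a dual solution that certifies this ratio.*

The bound does not depend on $n'$ or on the size of the weights. We know of no earlier linear-time approximation scheme even for branchings.

Our second result makes the dependence on $n'$ additive for exact solutions. Call the arcs from $S$ to $T$ *cross arcs*, and let $\nu\le n'$ be the largest size of a matching of cross arcs.

**THEOREM 2.** *Put $\mu=\min\{m,\nu^2\}$. A minimum-weight bibranching can be found deterministically*

*(a) for nonnegative real weights, with unit-cost addition, subtraction and comparison, in time*
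$$O\big(m+n\log n+\nu(\mu+\min\{n,\nu^2\}\log 2\nu)\big);$$

*(b) for integer weights in $[0,W]$, in time $O(m+n\log n)+\mu^{1+o(1)}\log(W+2)$.*

The bound in (a) is never worse than that of [15], although it gains nothing when $\nu=\Theta(n)$. For $n'\le(m/\log m)^{1/3}$ it is $O(m+n\log n)$, which saves the whole factor $n'$. For polynomially bounded integer weights, (b) extends this range to $n'\le m^{1/2-\eta}$, for any fixed $\eta>0$. Part (b) uses the flow algorithm of [3].

Section 2 describes the approximation algorithm, Section 3 bounds its running time, and Section 4 proves Theorem 2. Several ingredients are borrowed. Choosing the cross arcs first and then completing the two sides separately is the viewpoint of [18, 22]. Phase 1 follows the growth path of [11], and keeps distant events at low precision, as timing wheels do [23]. Phase 2 is the deferred acceptance procedure of Gale and Shapley [12], applied to two partial orders as in [8, 20]. It uses discrete prices as in [16], and $O(1/\varepsilon)$ copies of each arc, as in [24]. Phase 3 is the usual expansion of contracted cycles [4, 7].

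We now fix notation. Loops and arcs from $T$ to $S$ are useless, and we delete them. Since a bibranching exists, $n\le2m$. An arc *covers* a nonempty set $U\subseteq S$ if it leaves $U$, and a nonempty set $U\subseteq T$ if it enters $U$. For a function $y$ on such sets, put
$$y[a]=\sum_{U:\ a\text{ covers }U}y(U),\qquad |y|=\sum_U y(U).$$
We call $y$ *feasible* if $y\ge0$ and $y[a]\le w(a)$ for every arc $a$. A bibranching covers all these sets, so
$$|y|\le \mathrm{OPT}\quad\text{for every feasible }y.\tag{1}$$

A *hierarchy on $S$* consists of a laminar family $\mathcal L$ of nonempty subsets of $S$ that contains all singletons, an arc $e(U)$ covering each $U\in\mathcal L$, and a function $y$ supported on $\mathcal L$, with the following properties.

- **(H1)** The children of each non-singleton member of $\mathcal L$ can be arranged cyclically so that the arc $e$ of each child ends in the next child.
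- **(H2)** The maximal members can be ordered so that the arc $e$ of each ends in $T$ or in an earlier one.
- **(H3)** $y$ is feasible.

The hierarchy is *exact* if $y[e(U)]=w(e(U))$ for all $U\in\mathcal L$. The contraction phase of the branching algorithm computes an exact hierarchy in $O(m+n\log n)$ time ([11]; see also Phase 1 of [15]). Hierarchies on $T$ are defined by reversing all arcs and exchanging $S$ and $T$. Laminar families are stored as forests.

## 2. ALGORITHM

Put $k=\lceil16/\varepsilon\rceil$. Phase 1 builds nearly exact hierarchies on both sides. Phase 2 selects a set of cross arcs, and Phase 3 extends this set to a bibranching.

### Phase 1

We describe the side $S$; the side $T$ is symmetric. The *threshold* $\theta(a)$ of an arc is $0$ if $w(a)<k$, and otherwise the largest power of two not exceeding $w(a)/k$. Thus
$$k\theta(a)\le w(a)<2k(\theta(a)+1).\tag{2}$$

Each vertex is *new*, *open* or *closed*. Initially the vertices of $S$ are new and those of $T$ are closed. The open vertices are partitioned into a stack of *blocks* $U_1,\dots,U_p\in\mathcal L$, with $U_p$ on top.

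A block $U$ has an integer *age* $t(U)$, an integer *clock* $c(U)$ and a queue. Its *rank* is $\lfloor\log_2(t(U)+1)\rfloor$, and its *size* is the number of arcs with tail in $U$. Each such arc is *waiting*, *queued* or *spent*. A queued arc $a$ has a *due time* $d(a)\ge c(U)$ and a *remaining time* $r(a)=d(a)-c(U)$. We use three operations.

**Release($U$).** Queue every waiting arc $a$ with tail in $U$ and $\theta(a)\le t(U)$. Its due time is $c(U)+w(a)-\theta(a)$, rounded down to a multiple of $\theta(a)$ if $\theta(a)>0$. By (2), this is at least $c(U)$.

**Open($v$).** Add $\{v\}$ to $\mathcal L$ and push it on the stack, with $y$-value, age and clock zero. Declare the arcs with tail $v$ waiting, and apply Release($\{v\}$).

**Merge($U_i,\dots,U_p$).** Among these blocks, take those of largest rank, and among them choose one of largest size as the *main* block. Let $c$ be its clock. Each other block $U$ is *moved*, as follows. Let $g$ be the largest power of two not exceeding $\max\{1,t(U)/k\}$. Transfer each queued arc $a$ of $U$ to the main queue, with the new due time
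$$\max\{c,\ g\lfloor(c+r(a))/g\rfloor\}.$$
Then add $U^*=U_i\cup\dots\cup U_p$ to $\mathcal L$ with $y(U^*)=0$, and let it replace these blocks on the stack. It takes over the main queue and the clock $c$, and its age is the largest of their ages. Apply Release($U^*$).

Repeat the following until all vertices are closed.

**Loop 1**

1. If the stack is empty, open a new vertex. Let $U$ be the top block.
2. Increase $y(U)$, $t(U)$ and $c(U)$ by the same amount. This is the least nonnegative amount after which some queued arc of $U$ has $r(a)=0$, or some waiting arc of $U$ has $\theta(a)=t(U)$. Apply Release($U$).
3. If a queued arc $a$ of $U$ has $r(a)=0$, declare it spent. If its head $v$ lies outside $U$, put $e(U)=a$ and proceed as follows:
   - if $v$ is new, apply Open($v$);
   - if $v$ is closed, close all open vertices and empty the stack;
   - if $v\in U_i$, apply Merge($U_i,\dots,U_p$).

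**CLAIM 1.** *Loop 1 ends after $O(m)$ passes with a hierarchy on $S$. There is a function $\xi\ge0$ on $\mathcal L$ with $|\xi|\le2|y|/k$ such that*
$$(1-2/k)\,w(a)\le y[a]+\xi[a]\quad\text{for every arc }a=e(U).\tag{3}$$

*Proof.* At all times, $e(U_i)$ ends in $U_{i+1}$ for $i<p$. This gives (H1) and (H2). It also shows that, at the start of step 2, every spent arc with tail in the top block has its head there. Some arc leaves that block, so the amount in step 2 exists. Each pass releases or spends an arc, which bounds the number of passes.

Let $\pi(u)$ be the current sum of $y$ over the sets containing $u$. For open $u$, this is at most the age of the block of $u$. Fix an arc $a$ with tail $u$. While $a$ waits, and at its release, we have $\pi(u)\le\theta(a)$. Indeed, step 2 does not take the age past $\theta(a)$, and a merge does not change $\pi(u)$.

While $a$ is queued, consider
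$$\Delta(a)=w(a)-\pi(u)-r(a).$$
At the release, $0\le\Delta(a)\le2\theta(a)\le2w(a)/k$. The increase in step 2 leaves $\Delta(a)$ unchanged. Moving a block $U$ that contains $u$ raises it by an amount between $0$ and $g-1\le t(U)/k$.

Hence $y[a]\le\pi(u)\le w(a)$ until $a$ is spent or $u$ is closed. After that, no set covered by $a$ has its $y$-value raised. This proves (H3).

Put $\xi(U)=t(U)/k$ if $U$ is moved, using its age at that moment, and put $\xi(U)=0$ otherwise. When an arc $a$ becomes $e(U)$, we have $r(a)=0$, and $a$ covers all sets created so far that contain its tail. The bounds on $\Delta(a)$ now give (3).

It remains to bound $|\xi|$. The total age of the maximal members of $\mathcal L$ grows with $|y|$. At a merge it drops by the ages of all merged blocks except an oldest one. These drops therefore sum to at most $|y|$. The oldest block has the same rank as the main block, so its age is at most twice that of the main block. Thus the ages of the moved blocks sum to at most twice the drop. ∎

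### Phase 2

From now on we use only the conclusion of Claim 1, which exact hierarchies also satisfy, with $\xi=0$. Let $y_S$ and $y_T$ be the functions of the two hierarchies, and let $\mathcal L$ be the union of their families, so that $|\mathcal L|\le2n$. Put $y=y_S+y_T$ and $Y=|y|$. The function $y$ can violate feasibility only on cross arcs.

For a set $F$ of cross arcs, let
$$R(F)=\sum\{y(U): U\in\mathcal L\text{ contains no end of an arc of }F\}.$$
We seek a set $F$ and a feasible $z\le y$ such that $w(F)+R(F)$ is not much larger than $|z|$. If $Y=0$, we take $F=\emptyset$ and $z=0$. Otherwise put $\delta=Y/(kn)$.

Replace each $U\in\mathcal L$ by a chain of $\lfloor y(U)/\delta\rfloor$ *cells*. Place the cells of $U$ below those of $U'$ whenever $U\subsetneq U'$. This orders at most $kn$ cells as a rooted forest, with the roots on top.

For a vertex $v$, the cells of the sets containing $v$ form a chain $\Gamma(v)$. Number them $0,\dots,h(v)-1$ from the bottom. For a cross arc $a=(u,v)$, put $\hat w(a)=\lfloor w(a)/\delta\rfloor$. Since $y_S$ and $y_T$ are feasible,
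$$h(u)\le\hat w(a),\qquad h(v)\le\hat w(a).\tag{4}$$

If $\hat w(a)>0$, let $s=\lceil\hat w(a)/k\rceil$. Consider the pairs $(p,q)$ with
$$p\in\{0,s,2s,\dots\},\qquad q=\max\{0,\hat w(a)-s-p\},\qquad p<h(u),\quad q<h(v).$$
Each such pair defines an *offer* $o$ of $a$. Its *$S$-cell* $\sigma(o)$ is cell $p$ of $\Gamma(u)$, and its *$T$-cell* $\tau(o)$ is cell $q$ of $\Gamma(v)$. The numbers $p$ and $q$ are the shares of the cost of $a$ to be paid by the two sides. By (4), an arc has at most $k$ offers.

A set $M$ of offers is *stable* if it satisfies the following conditions.

- **(S1)** The $S$-cells of the offers in $M$ are distinct and pairwise incomparable, and so are their $T$-cells.
- **(S2)** For every offer $o$, some $o'\in M$ has $\sigma(o')\le\sigma(o)$ or $\tau(o')\le\tau(o)$.

We start with $M=\emptyset$, with all cells on the side $S$ unmarked, and with all cells on the side $T$ *alive*. An alive cell is *ready* if it has no alive child and is not the $T$-cell of an offer in $M$. Repeat the following while a ready cell exists.

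**Loop 2**

1. Choose a ready cell $x$. If all offers with $T$-cell $x$ have been tried, declare $x$ no longer alive and end the pass.
2. Try an untried offer $o$ with $\tau(o)=x$. If $\sigma(o)$ is marked, end the pass.
3. Walk upwards from $\sigma(o)$, marking cells, until a previously marked cell is met or a root has been marked. If the cell met is the $S$-cell of an offer in $M$, remove that offer from $M$.
4. Add $o$ to $M$.

**CLAIM 2.** *Loop 2 ends with a stable set $M$.*

*Proof.* Each pass tries a new offer or kills a cell, so the loop ends. Two invariants hold.

First, the marked cells are those at or above the $S$-cell of a tried offer, and $\sigma$ maps $M$ bijectively onto the minimal marked cells. Indeed, step 3 makes $\sigma(o)$ a minimal marked cell. The only cell that can cease to be minimal is the one where the walk stops.

Second, the alive cells are closed upwards, and $\tau$ maps $M$ injectively into the minimal alive cells. This holds because only ready cells are killed or receive an offer in $M$.

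The invariants give (S1). At the end no cell is ready, so every minimal alive cell is the $T$-cell of an offer in $M$. A tried offer has a marked $S$-cell, and an untried offer has an alive $T$-cell. In both cases (S2) follows. ∎

Let $F$ be the set of arcs with an offer in $M$. Call a cell *free* if it is not at or above any of the cells $\sigma(o),\tau(o)$ with $o\in M$. Let $z(U)$ be $\delta$ times the number of free cells of $U$.

**LEMMA 1.** *The function $z$ is feasible, and*
$$(1-1/k)\,w(F)+R(F)\le|z|+4Y/k.\tag{5}$$

*Proof.* We may assume $Y>0$. Since $0\le z\le y$, feasibility needs checking only for a cross arc $a=(u,v)$. The free cells of $\Gamma(u)$ and $\Gamma(v)$ form bottom segments, of lengths $\alpha$ and $\beta$, say.

Suppose that $\alpha+\beta>\hat w(a)$. By (4), both $\alpha$ and $\beta$ are positive. Let $p$ be the largest multiple of $s$ that is smaller than $\alpha$. Then $p\ge\alpha-s$, so
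$$q=\max\{0,\hat w(a)-s-p\}\le\max\{0,\hat w(a)-\alpha\}<\beta.$$
Thus $(p,q)$ defines an offer whose two cells are free, contrary to (S2). Hence $z[a]=\delta(\alpha+\beta)\le w(a)$.

To prove (5), let $o\in M$ have arc $a=(u,v)$ and shares $p_o,q_o$. By (S1), the $p_o$ cells of $\Gamma(u)$ below $\sigma(o)$ are free, and so are the $q_o$ cells of $\Gamma(v)$ below $\tau(o)$. No cell is counted for two offers, since two cells above a common cell are comparable. All these cells belong to sets that contain an end of $F$. The cells of the other sets are free as well. Rounding loses less than $\delta$ on each set, so
$$\delta\sum_{o\in M}(p_o+q_o)+R(F)\le|z|+2n\delta.$$
For each $o\in M$ with arc $a$, we also have
$$w(a)\le\delta(\hat w(a)+1)\le\delta(p_o+q_o+s+1)\le\delta(p_o+q_o+2)+w(a)/k.$$
By (S1), the offers in $M$ belong to arcs with different tails, so $|M|\le n$. Summing over $M$ and using $n\delta=Y/k$ gives (5). ∎

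### Phase 3

Again we describe the side $S$. Let $X$ be the set of tails of the arcs in $F$. We assign an arc $b(U)$ to each member $U$ of the hierarchy that is disjoint from $X$. Visit these members with parents before children.

**Loop 3**

If $b(U)$ is still undefined, put $b(U')=e(U)$ for all members $U'\subseteq U$ that contain the tail of $e(U)$.

Let $B_S$ be the set of assigned arcs, and define $B_T$ symmetrically. The output is $B=F\cup B_S\cup B_T$.

**CLAIM 3.** *For any set $F$ of cross arcs, $B$ is a bibranching. A member of the hierarchy on $S$ is covered by exactly one arc of $B_S$ if it is disjoint from $X$, and by none otherwise. The symmetric statement holds for $B_T$.*

*Proof.* By (H1), the arc $e(U)$ does not cover the parent of $U$. So, in the hierarchy on $S$, it covers exactly the members to which Loop 3 assigns it. None of these had an arc before, since an earlier assignment would also have defined $b(U)$. This proves the statement on covering.

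We show by induction that every vertex of a member $U$ has a $B_S$-path inside $U$ that ends in $X$ if $U$ meets $X$, and at the tail of $b(U)$ otherwise. This is trivial for singletons. For a larger $U$, call a child *terminal* if it meets $X$, or if $b(U)$ is defined and has its tail in that child. There is at least one terminal child. Every other child $U'$ has $b(U')=e(U')$. By induction and (H1), we can follow the cycle of children to a terminal child and finish there.

A maximal member $U$ disjoint from $X$ has $b(U)=e(U)$. By (H2), every vertex of $S$ therefore reaches $T\cup X$ in $B_S$, and so reaches $T$ in $B$. The side $T$ is symmetric. ∎

We can now bound the weight of $B$. Summing (3) over $B_S$ and over $B_T$, and using Claim 3, we get
$$(1-2/k)\big(w(B_S)+w(B_T)\big)\le R(F)+2Y/k.$$
Let $L=\max\{|z|,|y_S|,|y_T|\}$. Then $Y\le2L$, and adding (5) gives
$$(1-2/k)\,w(B)\le|z|+6Y/k\le(1+12/k)L.$$
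Since $k-2\ge14/\varepsilon$, we obtain
$$w(B)\le\Big(1+\frac{14}{k-2}\Big)L\le(1+\varepsilon)L.$$
All three functions $z,y_S,y_T$ are feasible, so $L\le\mathrm{OPT}$ by (1). The one attaining $L$ is the certificate promised in Theorem 1.

## 3. COMPLEXITY

Let $\omega$ be the word length. Ages and clocks are at most OPT, and $\delta$ is kept as a fraction. All numbers thus have $O(\omega)$ bits.

*Phase 3* takes $O(n)$ time. We find the members meeting $X$ from the bottom up. Loop 3 walks up the forest from the tail of $e(U)$ to $U$, and each member lies on at most one such walk.

*Phase 2* has at most $kn$ cells and $km$ offers. Traverse $\mathcal L$ depth first, keeping the cells of the current member and its ancestors in an array. On arrival at $\{v\}$ the array holds $\Gamma(v)$, so each cell of an offer is located in constant time.

For Loop 2, keep a list of the ready cells. At each cell on the side $T$, keep its untried offers and its number of alive children. Record each offer of $M$ at its two cells. A pass then takes constant time apart from the walk, and the walks mark each cell once. So Phase 2 takes $O(km)$ time.

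It remains to treat *Phase 1*. If $k>\omega$, we use exact hierarchies instead of Loop 1, at a cost of $O(m+n\log n)=O(m+kn)$. Otherwise we use two facts about the word RAM.

- The highest and lowest set bits of a word can be found in constant time [10].
- A set of at most $K$ integers of $O(\omega)$ bits can be maintained deterministically under insertion, deletion and successor search in time $O(1+\log K/\log\omega)$ per operation [19].

**LEMMA 2.** *If $k\le\omega$, Loop 1 takes $O(m\log k+kn)$ time.*

*Proof.* Number the vertices in the order in which they are opened. Each block is then an interval, and the top block ends with the latest vertex. One comparison tests membership in the top block. The blocks of a merge are found by popping the stack, at a total cost of $O(n)$.

For each positive threshold value, keep a stack of the waiting arcs with that threshold, pushed when their tails are opened. The stack is created on first use. In each of these stacks, the arcs of the top block lie on top. Each block also has a word whose bits show the thresholds of its waiting arcs, and a merge takes the bitwise OR. So the least threshold in the top block is found in constant time, and each arc to be released is found in constant time.

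A queue stores its distinct due times as *keys* in the structure of [19]. Each key carries a pointer to a linked list of the arcs due at that time. We claim that each key $d$ of a block $U$ is a multiple of some power of two $2^j$, with $0\le j=O(\omega)$, such that
$$c(U)\le d\le c(U)+4k^2\,2^j.\tag{6}$$
For a released arc this follows from (2), with $2^j=\max\{1,\theta(a)\}$. When a block $U$ is moved, we have $t(U)+1\le2kg$. Its queued arcs satisfy $\theta(a)\le t(U)$, so
$$r(a)\le w(a)<2k(t(U)+1)\le4k^2g.\tag{7}$$
Hence each new key satisfies (6) with $2^j=g$, or equals the clock and satisfies it with $j=0$. Advancing a clock preserves (6).

A queue therefore has $O(k^2\omega)=O(\omega^3)$ keys, and each queue operation takes constant time. To move a block, we delete its keys one at a time and append their lists to the appropriate lists of the main queue. The total time is thus $O(m)$ plus a constant for each key ever created. Releases create at most $m$ keys.

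Consider the keys created by moving a block $U$. The arcs with $r(a)\le t(U)$ create at most $t(U)/g+2\le2k+2$ keys. Over all moves this is $O(kn)$. Call the other queued arcs of $U$ *far*. They create at most one key each, and by (7) at most $4k^2+2$ keys together. There are two cases.

*The rank of $U$ is smaller than that of the main block.* Charge one unit to each far arc $a$. Such an arc satisfies
$$\theta(a)+1\le t(U)+1\le w(a)<2k(\theta(a)+1),$$
which allows only $O(\log k)$ values for the rank of $U$. The merge raises the rank of the block containing the tail of $a$, and this rank never falls. So $a$ is charged $O(\log k)$ times.

*The two ranks are equal.* Let $\lambda$ be the size of $U$. Charge $\min\{1,(4k^2+2)/\lambda\}$ to each arc with tail in $U$. By the choice of the main block, the merged block has size at least $2\lambda$. The successive values of $\lambda$ for a fixed arc therefore at least double, and its charges sum to $O(\log k)$.

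Altogether $O(m\log k+kn)$ keys are created. ∎

The three phases take $O(km)=O(m/\varepsilon)$ time, which proves Theorem 1.

## 4. EXACT ALGORITHM

For Theorem 2 we start from exact hierarchies, computed in $O(m+n\log n)$ time. We keep Phase 3 and replace Phase 2. For a set $F$ of cross arcs, put $\Phi(F)=w(F)+R(F)$.

**LEMMA 3.** *The minimum of $\Phi$ is OPT, and Phase 3 turns any minimizer into an optimal bibranching. If two arcs of $F$ share an end, deleting either one does not increase $\Phi(F)$.*

*Proof.* Exactness and Claim 3 give $w(B_S)+w(B_T)=R(F)$, so $w(B)\le\Phi(F)$. Conversely, let $F$ consist of the cross arcs of an optimal bibranching $B^*$. Each set counted in $R(F)$ is covered by an arc of $B^*\setminus F$, and these arcs satisfy $y[a]\le w(a)$. Hence $\Phi(F)\le w(B^*)$.

If $a\in F$ shares its tail with another arc of $F$, deleting $a$ raises $R(F)$ by at most $y_T[a]\le w(a)$. A shared head is symmetric. ∎

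We now discard all but $O(\nu^2)$ cross arcs. For matchings, a familiar device is to keep the few best edges at each vertex of a vertex cover. Here two arcs may also compete for the same members of $\mathcal L$, and the ranking must allow for this.

Let $C$ be the set of ends of a maximal matching of cross arcs, and put $\ell=|C|$. Then $\nu\le\ell\le2\nu$. Assign each cross arc to one of its ends in $C$, and let $A_v$ be the set of arcs assigned to $v$. We describe the case $v\in T$; the other case is symmetric.

For $u,x\in S$, let $\rho(u,x)$ be the sum of $y$ over the members of $\mathcal L$ containing both vertices. The members containing a fixed vertex $x$ form a chain, so
$$\rho(u,u')\ge\min\{\rho(u,x),\rho(x,u')\}.\tag{8}$$
Put $\rho(u,X)=\max_{x\in X}\rho(u,x)$, where an empty maximum is $0$.

Write $u_a$ for the tail of $a\in A_v$, and put $\operatorname{val}(a)=\rho(u_a,u_a)-w(a)$. Write $b\succ a$ if $b$ has the larger value, with ties broken by a fixed order. Define
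$$\operatorname{score}(a)=\operatorname{val}(a)-\rho\big(u_a,\{u_b: b\in A_v,\ b\succ a\}\big).$$
*Keep* the $\ell$ arcs of $A_v$ with the highest scores, or all of them if there are fewer.

**LEMMA 4.** *Some minimizer of $\Phi$ consists of at most $\ell$ arcs, all of them kept.*

*Proof.* Choose a minimizer $F$ with as few discarded arcs as possible and, subject to that, as few arcs as possible. By Lemma 3 it is a matching, so $|F|\le\ell$.

Suppose that $F$ contains a discarded arc $a_0\in A_v$, say with $v\in T$. Let $X$ be the set of tails of $F\setminus\{a_0\}$, so that $|X|<\ell$. For $a\in A_v$, put
$$\operatorname{gain}(a)=\operatorname{val}(a)-\rho(u_a,X).$$
Replacing $a_0$ by $a$ changes $\Phi$ by $\operatorname{gain}(a_0)-\operatorname{gain}(a)$. Let $\gamma$ be the largest gain. By the choice of $F$, every kept arc of $A_v$ has gain below $\gamma$.

Let $a$ be the $\succ$-largest arc of gain $\gamma$. For $b\succ a$, we have $\rho(u_b,X)>\rho(u_a,X)$. Choose $x\in X$ attaining $\rho(u_b,X)$. By (8),
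$$\rho(u_a,X)\ge\rho(u_a,x)\ge\min\{\rho(u_a,u_b),\rho(u_b,x)\},$$
and hence $\rho(u_a,u_b)\le\rho(u_a,X)$. It follows that $\operatorname{score}(a)\ge\gamma$.

Since $a$ is discarded, $A_v$ has $\ell$ kept arcs, all of score at least $\gamma$. Each kept arc $b$ has gain below $\gamma$, so $\rho(u_b,X)>\operatorname{val}(b)-\gamma\ge0$. Choose $x_b\in X$ attaining $\rho(u_b,X)$. As $|X|<\ell$, two kept arcs $b\succ b'$ have $x_b=x_{b'}$. Now (8) gives $\rho(u_b,u_{b'})>\operatorname{val}(b')-\gamma$. Thus $\operatorname{score}(b')<\gamma$, a contradiction. ∎

The kept arcs are found in $O(m)$ time, as follows.

1. One bucket sort lists every $A_v$ in the left-to-right order of its other ends in the forest $\mathcal L$.
2. The nearest common ancestors of consecutive ends, each found in constant time [13], give the forest spanned by these ends with its non-branching inner nodes suppressed. This takes $O(|A_v|)$ time.
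3. Pass the arcs up this forest, letting only the $\succ$-largest survive at each node. An arc eliminated at $U$ has score $\operatorname{val}(a)-\sum_{U'\supseteq U}y(U')$, where the sums are precomputed. An arc that is never eliminated has score $\operatorname{val}(a)$.
4. Linear-time selection [2] finds the $\ell$ highest scores.

There are $O(\mu)$ kept arcs, and the set $V'$ of their ends has $O(\min\{n,\nu^2\})$ elements. Intersect each member of $\mathcal L$ with $V'$. Delete the empty intersections, and identify equal ones, adding their $y$-values. This takes $O(n)$ time and leaves a laminar family with at most $2|V'|$ members.

Form a network on these members, together with a source and a sink, with the following arcs.

- Each member $U\subseteq S$ is entered by two arcs from its parent, or from the source if $U$ is maximal. One has capacity $1$ and cost $-y(U)$. The other has capacity $\ell$ and cost $0$.
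- Each member $U\subseteq T$ sends two such arcs to its parent, or to the sink if $U$ is maximal.
- Each kept arc $a=(u,v)$ leads from $\{u\}$ to $\{v\}$, with capacity $1$ and cost $w(a)$.

Let $F$ be a set of at most $\ell$ kept arcs. The cheapest integral flow that uses exactly these kept arcs gains $y(U)$ once for each member containing an end of $F$. Its cost is therefore $\Phi(F)-Y$. By Lemmas 3 and 4, a cheapest integral flow of value at most $\ell$, followed by Phase 3, gives an optimal bibranching.

The network is acyclic, so initial potentials take linear time. The successive shortest path method then needs at most $\ell$ searches, each of cost $O(\mu+|V'|\log|V'|)$ [9]. This proves Theorem 2(a).

For (b), add an arc of capacity $\ell$ and cost $0$ from the sink to the source, and find a minimum-cost circulation. The costs are integers. They have absolute value at most $W$, because the sets identified into one member are all covered by a common kept arc, and $y_S$ and $y_T$ are feasible. By [3, Theorem 1.1], an exact minimum-cost flow on $N$ arcs, with integer capacities at most $P$ and integer costs of absolute value at most $Q$, can be found deterministically in time $N^{1+o(1)}\log P\log Q$. Here $N=O(\mu)$, and we may take $P=\ell=O(\mu)$ and $Q=W+2$. This proves Theorem 2(b).
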